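# An accelerated method for convex minimization problems with a minority of arbitrary errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a proper lower semicontinuous convex function on a Hilbert space from $N$ evaluations of a fixed resolvent, of which $\alpha N$ may be arbitrarily wrong at unknown positions. Suppose that $\alpha<1/2$, that the other evaluations are exact, and that a minimizer lies within a known distance of the starting point. For every $\varepsilon>0$ we construct a deterministic method whose error in the function value is $O(N^{-2+\varepsilon})$. For deterministic methods the threshold $1/2$ is best possible, and so is the exponent $2$ in infinite dimensions. We also obtain strong convergence to the nearest minimizer when the errors are bounded by a given null sequence outside a set of upper density less than $1/2$.

*2020 Mathematics Subject Classification.* 47J25, 90C25, 68Q25.

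*Key words and phrases.* Resolvent, nonsummable errors, acceleration, searching with lies.

## 1. Introduction

Suppose that $f:H\to\,]-\infty,+\infty]$ is a proper lower semicontinuous convex function on a real Hilbert space $H\ne\{0\}$ and that $Z=\operatorname{argmin}_H f$ is nonempty. We wish to approximate a point of $Z$ from unreliable values of the resolvent
$$J_\rho x=\operatorname*{argmin}_{y\in H}\Big\{\rho f(y)+\frac12\|y-x\|^2\Big\},\qquad \rho>0 .$$

With $N$ exact values, Güler's method [7] reduces the error in the function value to $O(N^{-2})$. Rockafellar's analysis [17] of the proximal point algorithm allows summable errors. Kimura showed that the shrinking projection method of Takahashi, Takeuchi, and Kubota [20] tolerates nonsummable errors in its projection step. For a constant parameter $\rho$, his result includes the following.

**Theorem 1.1** (Kimura [10]). *Let $\delta_n\ge0$ and $\delta_0=\limsup_n\delta_n$. Take $u,x_1\in H$ with $\|u-x_1\|\le\delta_1$, put $C_1=H$, and let*
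$$C_{n+1}=\{z\in C_n:\|J_\rho x_n-z\|\le\|x_n-z\|\},$$
$$x_{n+1}\in C_{n+1},\qquad \|u-x_{n+1}\|^2\le d(u,C_{n+1})^2+\delta_{n+1}^2 .$$
*Then $\limsup_n f(J_\rho x_n)-\min f\le4\delta_0(2d(u,Z)+\delta_0)/\rho$. If $\delta_0=0$, then $\{x_n\}$ converges strongly to the point of $Z$ nearest to $u$.*

This estimate is governed by the largest errors that occur infinitely often. Moreover, a single wrong value of the resolvent can remove $Z$ from all later sets $C_n$. It is therefore natural to ask how many errors have to be controlled at all.

The later results known to us restrict the size of the errors. They are uniformly bounded in [8, 11], and their total size is bounded in [6]. Vasin and Gasnikov [21] consider a fixed relative error and show that it rules out the rate $O(N^{-2})$ for gradient methods. Arbitrary answers do occur in Byzantine optimization [5], but there every query goes to several workers, most of whom are honest.

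We allow $\alpha N$ of the $N$ evaluations to be arbitrary, at positions chosen by an adversary. For discrete search this is the Rényi–Ulam game; see [16, 19]. Simple repetition does not help, because a safe majority vote costs more than $2\alpha N$ evaluations for one step.

Suppose that $\alpha<1/2$, that $d(u,Z)\le R$, and that the remaining errors are at most $\delta$, where $R$ and $\delta$ are known. For every $\varepsilon\in\,]0,1[$, Theorem 5.2 produces a point $x$ with
$$f(J_\rho x)-\min f\le\frac{CR^2}{\rho}\Big(N^{-2+\varepsilon}+(\delta/R)^{c}\Big),$$
where $C,c>0$ depend only on $\alpha$ and $\varepsilon$. Thus, when $\delta=0$, arbitrary errors in almost half of the evaluations leave the optimal exponent unchanged. Theorem 5.3 gives strong convergence, and Section 6 discusses sharpness. We do not know whether $\varepsilon$ can be removed. Our dependence on $\delta$ is weaker than the linear one in Theorem 1.1, which concerns a different kind of error.

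The proof rests on two observations. First, minimization over a growing subspace is not harmed by a wrong answer, which only adds a useless direction. Second, when this minimization is implemented recursively, a determinant estimate shows that only boundedly many directions remain ill conditioned. These can be treated by bisection.

Several ingredients are classical. Subspace minimization appears in [3, 14], and nested regularized problems in [17]. Backtracking and hierarchical checking are standard in noisy computation [4, 18]. Our bisection uses the weighting technique of [13, 16].

## 2. Preliminaries

Fix $\rho>0$ and $u\in H$. We write $J=J_\rho$ and denote by $p$ the point of $Z$ nearest to $u$. The function
$$F(x)=\min_{y\in H}\Big\{\rho f(y)+\frac12\|y-x\|^2\Big\}$$
is convex and differentiable. Its gradient $G=I-J$ vanishes exactly on $Z$ and is firmly nonexpansive:
$$\|Gx-Gx'\|^2\le\langle Gx-Gx',x-x'\rangle .$$
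See [1]. Since $Gx\in\rho\,\partial f(Jx)$, we have
$$\rho\,(f(Jx)-\min f)\le\langle Gx,Jx-p\rangle\le\|Gx\|\,\|x-p\|. \tag{2.1}$$

The next result is Browder's approximation theorem applied to $J$.

**Theorem 2.1** (Browder [2]). *For each $\mu>0$ there is a unique $u_\mu\in H$ with $Gu_\mu+\mu(u_\mu-u)=0$, and $u_\mu\to p$ strongly as $\mu\downarrow0$.*

Monotonicity of $G$ gives
$$\mu\|x-u_\mu\|\le\|Gx+\mu(x-u)\|\qquad(x\in H). \tag{2.2}$$
It also gives $\langle u-u_\mu,u_\mu-p\rangle\ge0$, so that $\|u_\mu-u\|$ and $\|u_\mu-p\|$ are at most $d(u,Z)$. Hence, if $d(u,Z)\le R$, $\mu\le1$, and $\|x-u_\mu\|\le\mu R$, then
$$\|x-Jx\|\le2\mu R,\qquad f(Jx)-\min f\le 4\mu R^2/\rho . \tag{2.3}$$

A *method* is a deterministic rule, independent of $f$, which chooses each point $x_n$ from the earlier answers and then receives an answer $y_n\in H$. Only evaluations are counted. Given $\delta\ge0$, the answer is *wrong* if $\|y_n-Jx_n\|>\delta$, and *right* otherwise. The method is not told which answers are wrong, and repeated evaluations at one point may give different answers. We usually regard $x_n-y_n$ as the answer, that is, as a reported value of $Gx_n$.

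## 3. Controlling wrong answers

In this section and the next, fix
$$\lambda>2,\qquad R>0,\qquad 0<\mu\le\tfrac12,\qquad 0\le\delta\le\Delta\le R .$$
The number $\Delta$ will be chosen in Section 5. All guarantees refer to every $f$ with $d(u,Z)\le R$ and to every sequence of answers. Put $\theta=\lambda/2$, so that $1<\theta<\lambda-1$. Fix $\beta$, depending only on $\lambda$, with
$$\frac1{1+\theta}<\beta<\frac12 .$$

A pair $(x,g)\in H\times H$ is *accurate* if $\|g-Gx\|\le\Delta$. A *task* is a set of pairs known to the method. The *balance* of a collection of $n$ evaluations, $\ell$ of which are wrong, is $n-\lambda\ell$.

For $T\in\mathbb N$, a *$T$-procedure* for a task $A$ is a method that makes at least one evaluation, possibly infinitely many, and has the following properties.

* **(P1)** At every moment, the balance of its evaluations is at most $T$.
* **(P2)** If it stops, it returns a pair $(x,g)\in A$. If $\|g-Gx\|>T^2\delta$ for this pair, the final balance is at most $-\theta T$.

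We say that $A$ *reduces in $M$ steps* to a family $\mathcal B$ of tasks if there is a rule, independent of $f$, of the following kind. It poses tasks $B_1,\dots,B_M\in\mathcal B$ in turn, each depending on the pairs received before. Whenever it receives pairs
$$(x_i,g_i)\in B_i\setminus A\qquad(i=1,\dots,M),$$
at least $\beta M$ of them are inaccurate.

The following lemma composes procedures without changing $\lambda$.

**Lemma 3.1.** *There is an integer $K$, depending only on $\lambda$, with the following property. Suppose that $A$ reduces in $M$ steps to a family whose members all have $T$-procedures, and that $T^2\delta\le\Delta$. Then $A$ has a $T'$-procedure for every integer $T'\ge KMT$.*

*Proof.* Put $V=T'-(M+2)T$ and $n_*=\lfloor T'^2/4\rfloor$. We have $T'\ge K$, $MT\le T'/K$, and $V\ge(1-3/K)T'$. Since $1<\theta<\lambda-1$, a large $K$ ensures that $V\ge1$ and
$$T^2+2n_*\le T'^2,\quad \theta T'-(\theta-1)n_*\le-T,\quad MT-(\lambda-1)V\le-\theta T'. \tag{3.1}$$

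We first describe a test for a pair $(x,g)$. Evaluate repeatedly at $x$, obtaining $g_1,g_2,\dots$. Say that $g_n$ *agrees* if
$$\|g_n-g\|\le(T^2+2n-1)\delta .$$
Let $S_n$ be the number of agreements minus the number of disagreements among the first $n$ answers. Accept the pair as soon as $S_n=V$. Otherwise, reject it as soon as $S_n=-T$ or $n=n_*$.

Let $\xi=\|g-Gx\|$. If a right answer $g_n$ agrees, then $\xi\le(T^2+2n)\delta$, and all later right answers agree. So at each time $n$ there is $m\in\{0,\dots,n\}$ such that the right answers up to time $m$ disagree and the subsequent ones agree. We take $m=0$ if $\xi\le T^2\delta$, and $m=n$ if $\xi>T'^2\delta$.

Put $\sigma=S_n-2S_m$. Then $|\sigma|\le n$ and $\sigma\le S_n+2T$. The number of wrong answers is at least
$$\frac{m+S_m}2+\frac{n-m-(S_n-S_m)}2=\frac{n-\sigma}2 .$$
The balance of the test is therefore at most
$$\theta\sigma-(\theta-1)n\le\min\{\sigma,(\lambda-1)\sigma\}\le V+2T. \tag{3.2}$$

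Now follow the rule of the reduction, calling a $T$-procedure for each task posed. If the returned pair is not in $A$, hand it to the rule. If it is in $A$, test it. On acceptance, stop and return this pair. On rejection, call the procedure for the same task again. When the rule has received $M$ pairs, start it afresh.

A rejecting test and the call preceding it have total balance at most $0$. There are three cases.

* If $n=n_*$, the test has balance at most $-T$ by (3.1) and (3.2), and the call has balance at most $T$.
* If $S_n=-T$ and $\xi\le T^2\delta$, then $\sigma=-T$, and the same two bounds hold.
* If $S_n=-T$ and $\xi>T^2\delta$, the test has balance at most $\sigma\le T$, and the call has balance at most $-\theta T$.

The $M$ calls that supply a completed run of the rule have total balance at most $(1-\beta)MT-\beta M\theta T\le0$. At any moment, the evaluations not yet accounted for belong to at most $M$ calls and one test. Their balance is at most $MT+V+2T=T'$, which proves (P1).

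If a pair with $\xi>T'^2\delta$ is accepted, then $\sigma=-V$. The final balance is at most $MT-(\lambda-1)V\le-\theta T'$, which proves (P2). $\square$

## 4. Reducing regularized problems

Two pairs $(x,g)$ and $(x',g')$ *conflict* if at least one of the inequalities
$$\langle g-g',x-x'\rangle\ge-2\Delta\|x-x'\|,\qquad \|g-g'\|\le\|x-x'\|+2\Delta \tag{4.1}$$
fails. Two accurate pairs never conflict.

Let $Q$ be a bounded self-adjoint operator with $Q\ge\mu I$, and put $|v|_Q=\|Q^{-1/2}v\|$. For $s>\tau>0$, we define a family $\mathcal A(Q,s,\tau)$ of tasks. A member is specified by $w\in H$ and a *reference pair* $(x_0,g_0)$ with
$$|g_0+Qx_0-w|_Q\le s .$$
It consists of all pairs $(x,g)$ that conflict with $(x_0,g_0)$ or satisfy
$$|g+Qx-w|_Q\le\tau .$$
The reference pair need not be accurate. We call $|g+Qx-w|_Q$ the *residual* and $\tau$ the *tolerance*. When $\tau=s/2$, we speak of a *halving task* for $Q$. Put $\nu=\Delta/\sqrt\mu$.

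**Lemma 4.1.** *If $Q\ge4I$, every halving task for $Q$ with tolerance at least $2\nu$ has a $1$-procedure. So does the task $A_0=\{(u,g):\|g\|\le2R\}$.*

*Proof.* Evaluate at $x=Q^{-1}(w-g_0)$ and return the resulting pair $(x,g)$. We have $\|x-x_0\|\le s/2$. If there is no conflict with the reference pair, then
$$|g+Qx-w|_Q=|g-g_0|_Q\le s/4+\Delta\le s/2 .$$

For $A_0$, evaluate at $u$ and replace the answer by $0$ if its norm exceeds $2R$. Since $\|Gu\|\le R$, only a wrong answer is replaced.

In both cases, a returned pair with $\|g-Gx\|>\delta$ comes from a wrong answer, whose balance is $1-\lambda\le-\theta$. $\square$

Since $\beta<1/2$, there is $\gamma\in\,]0,1[$ with $(1+\gamma)/2<\gamma^\beta$. Fix an integer $K_1$, depending only on $\lambda$, such that
$$K_1(1-2\beta)\ge1,\qquad\Big(\frac{1+\gamma}{2\gamma^\beta}\Big)^{K_1}<\frac12 . \tag{4.2}$$

**Lemma 4.2.** *Let $m\in\mathbb N$.*

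1. *Every $A\in\mathcal A(Q,s,2^{-m}s)$ reduces in $K_1m$ steps to halving tasks for $Q$ with tolerance at least $2^{-m}s$.*
2. *The task $A_*=\{(x,g):\|g+\mu(x-u)\|\le2^{1-m}R\}$ reduces in $K_1m$ steps to $A_0$ and halving tasks for $\mu I$ with tolerance at least $2^{1-m}R$.*

*Proof.* (1) Keep a list of pairs, starting with the reference pair in position $0$. If the last entry is in position $i$, pose the halving task with the same $w$, with this entry as reference, and with tolerance $2^{-i-1}s$. If the received pair conflicts with the last entry, throw both away. Otherwise append it. The entry in position $i$ then always has residual at most $2^{-i}s$.

Since no received pair is in $A$, position $0$ is never deleted and position $m$ is never reached. After $M=K_1m$ steps, at least $M-m$ received pairs have been thrown away in conflicting couples. At least $(M-m)/2\ge\beta M$ of them are inaccurate.

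(2) Use the same rule with $Q=\mu I$, $w=\mu u$, and $s=2R/\sqrt\mu$, but start with an empty list. Whenever the list is empty, pose $A_0$ and put the received pair in position $0$, from which it may later be deleted. The list never has more than $m$ entries, and the same count applies. $\square$

The next two reductions share a construction. Let $A$ be a halving task for $Q$ with data $s$, $w$, and $(x_0,g_0)$. Let $a\ge1$ be a power of $4$, put
$$h=h(a)=12+3\log_2a,\qquad\eta=2^{-8}/a,$$
and assume that
$$2^{-9}a^{-2}s\ge2\nu. \tag{4.3}$$
We describe a pair $(x,g)$ by the coordinates
$$z=Q^{1/2}(x-x_0)/s,\qquad r=Q^{-1/2}(g+Qx-w)/s .$$
The reference pair has coordinates $(0,r_0)$ with $\|r_0\|\le1$. Define
$$\Phi(z)=s^{-2}\Big(F(x)+\frac12\langle Qx,x\rangle-\langle w,x\rangle\Big).$$
Then $\Phi-\frac12\|\cdot\|^2$ is convex, and an accurate pair satisfies $\|r-\nabla\Phi(z)\|\le\nu/s\le\eta$.

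Given an orthogonal projection $P$ and a vector $q$ with $\|q\|\le5$, put
$$Q'=Q^{1/2}(I+aP)Q^{1/2},\qquad w'=w+(Q'-Q)x_0+asQ^{1/2}q,\qquad v=a(q-Pz).$$
Then $g+Q'x-w'=sQ^{1/2}(r-v)$, and hence
$$\frac{s\|r-v\|}{\sqrt{1+a}}\le|g+Q'x-w'|_{Q'}\le s\|r-v\| .$$
For the reference pair, the right side is at most $(1+5a)s$. Thus $w'$ and the same reference pair define a task
$$B(P,q)\in\mathcal A(Q',\,8as,\,2^{-9}a^{-2}s).$$
The ratio of its last two parameters is $2^h$.

Every pair in $B(P,q)\setminus A$ satisfies
$$\|v\|\ge\tfrac14,\qquad\langle v,z\rangle\ge\|z\|^2-2\|z\|\ge-1. \tag{4.4}$$
Indeed, it does not conflict with the reference pair, so $\|r-v\|\le\eta$, while $\|r\|>1/2$. The first inequality in (4.1) gives $\langle r-r_0,z\rangle\ge\|z\|^2-2\eta\|z\|$, and (4.4) follows. If the pair is also accurate, then
$$\|\nabla\Phi(z)-v\|\le2\eta. \tag{4.5}$$

The first reduction strengthens the regularization in all but finitely many directions.

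**Lemma 4.3.** *Under (4.3), the task $A$ reduces in $M=2h\sqrt a$ steps to tasks $B(P,0)$ for which $I-P$ has rank less than $M$.*

*Proof.* At step $i$, pose $B(P_i,0)$, where $P_i$ is the projection onto the orthogonal complement of the vectors $z_1,\dots,z_{i-1}$ received so far. Then $v_i=-aP_iz_i$ is orthogonal to $z_j$ and $v_j$ for all $j<i$, and $\langle v_i,z_i\rangle=-\|v_i\|^2/a$. By (4.4),
$$\|z_i\|\le2,\qquad\tfrac1{16}\le\|v_i\|^2\le a .$$

Keep only the accurate pairs and number them $1,\dots,m$ in their original order. The relations above remain valid. It suffices to show that $m\le h\sqrt a$, and we may assume $m\ge2$.

By (4.5),
$$|\langle\nabla\Phi(z_i)-v_i,z_j-z_i\rangle|\le8\eta\le\frac{\|v_i\|^2}{2a}.$$
Strong convexity therefore gives
$$\Phi(z_j)\ge\Phi(z_i)+\langle v_i,z_j\rangle+\frac{\|v_i\|^2}{2a}+\frac12\|z_j-z_i\|^2. \tag{4.6}$$
In particular, $\Phi(z_{l-1})-\Phi(z_l)\ge\|v_l\|^2/(2a)$ for $l\ge2$. Put
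$$\xi_l=\frac{|\langle v_l,z_m\rangle|}{\|v_l\|},\qquad E_i=\sum_{l=i}^m\Big(\frac{\|v_l\|^2}a+\xi_l^2\Big).$$
Bessel's inequality gives $\|z_m-z_i\|^2\ge\sum_{l>i}\xi_l^2$. Using (4.6) with $j=m$, we obtain, for $i<m$,
$$\begin{aligned}E_{i+1}&\le2(\Phi(z_i)-\Phi(z_m))+\|z_m-z_i\|^2\\&\le2\|v_i\|\xi_i\le\sqrt a\,(E_i-E_{i+1}).\end{aligned}$$
Hence $E_i\ge(1+a^{-1/2})E_{i+1}$ and $E_2\le4\sqrt a$. Since $E_m\ge1/(16a)$, it follows that
$$(1+a^{-1/2})^{m-2}\le64a^{3/2}=2^{h/2}.$$
As $(1+a^{-1/2})^{\sqrt a}\ge2$, we conclude that $m\le2+h\sqrt a/2\le h\sqrt a$. $\square$

The second reduction acts in one direction, and its length is logarithmic in $a$.

**Lemma 4.4.** *Let $P$ be the projection onto the line spanned by a unit vector $e$. Under (4.3), the task $A$ reduces in $K_1h$ steps to tasks $B(P,te)$ with $|t|\le5$.*

*Proof.* We use the grid $\Gamma=\{j/(4a):j\in\mathbb Z,\ |j|\le20a\}$, which has at most $2^h$ points. A pair in $B(P,te)\setminus A$ has $v=\omega e$, where $\omega=a(t-\langle e,z\rangle)$ and $|\omega|\ge1/4$.

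Give each grid point weight $1$. At each step, choose $t\in\Gamma$ such that both $\{t'\le t\}$ and $\{t'\ge t\}$ carry at least half of the total weight, and pose $B(P,te)$. If $\omega>0$, multiply the weights on $\{t'\ge t\}$ by $\gamma$. If $\omega<0$, do so on $\{t'\le t\}$. After $M=K_1h$ steps, the total weight is at most $2^h((1+\gamma)/2)^M$.

We claim that some grid point is never affected by an accurate pair. By (4.4), $\omega t\ge-1$. Thus $\omega>0$ implies $t\ge-4$, and $\omega<0$ implies $t\le4$. For two accurate pairs with $\omega>0>\omega'$, strong monotonicity of $\nabla\Phi$ and (4.5) give
$$(\omega-\omega')\Big(t-t'-\frac{\omega-\omega'}a\Big)=\langle v-v',z-z'\rangle\ge\|z-z'\|^2-4\eta\|z-z'\|\ge-4\eta^2 .$$
Since $\omega-\omega'\ge1/2$, we get $t-t'\ge1/(2a)-8\eta^2>1/(4a)$.

Let $t_+$ be the least $t$ that produced an accurate pair with $\omega>0$, or $5$ if there is none. Let $t_-$ be the greatest $t$ that produced one with $\omega<0$, or $-5$ if there is none. In every case $t_+-t_->1/(4a)$. A grid point strictly between $t_-$ and $t_+$ proves the claim.

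If fewer than $\beta M$ pairs were inaccurate, this point would have weight at least $\gamma^{\beta M}$. By (4.2), that exceeds the total weight. $\square$

## 5. Approximating a minimizer

We first approximate the point $u_\mu$ of Theorem 2.1. Each wrong answer costs only slightly more than two evaluations.

**Theorem 5.1.** *Let $\lambda>2$ and $\varepsilon>0$. There are $C,c\ge1$, depending only on $\lambda$ and $\varepsilon$, with the following property. For given $u\in H$, $R>0$, $0<\mu\le1/2$, $0\le\delta\le\mu^cR$, and $N\in\mathbb N$, there is a method that makes $N$ evaluations and returns a point $x$ with*
$$\|x-u_\mu\|\le\mu R$$
*whenever $d(u,Z)\le R$ and the number $k$ of wrong answers satisfies*
$$N\ge\lambda k+C\mu^{-1/2-\varepsilon}.$$

*Proof.* It suffices to take $\varepsilon\le1$ and prove the assertion with $3\varepsilon$ in place of $\varepsilon$. All constants below depend only on $\lambda$ and $\varepsilon$. Put $L=\log_2(1/\mu)\ge1$.

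Choose a power $a$ of $4$ so large that, with $h=h(a)$, $M=2h\sqrt a$, and $b=1+a$,
$$K^2K_1hM\le b^{1/2+\varepsilon}. \tag{5.1}$$
Let $n_0$ be the least integer with $b^{n_0}\mu\ge4$, and put
$$n=n_0+\lceil\varepsilon n_0\rceil,\qquad D=\lceil M(1+1/\varepsilon)\rceil .$$
Note that $n=O(L)$ and that $D$ does not depend on $\mu$.

*Step 1: the reductions.* Let $m$ be the least integer with $2^{1-m}\le\mu^2/12$. Lemma 4.2(2) reduces $A_*$ to $A_0$ and halving tasks for $Q_0=\mu I$. To these halving tasks apply Lemma 4.3 followed by Lemma 4.2(1), and do this $n$ times in all. Every task that results is a halving task for an operator $Q_n$ obtained from a chain
$$Q_{j+1}=Q_j^{1/2}(I+aP_j)Q_j^{1/2},\qquad\operatorname{rank}(I-P_j)<M .$$
The operators $U_j=Q_j/(b^j\mu)$ satisfy $U_0=I$ and
$$U_{j+1}=U_j^{1/2}\big(P_j+b^{-1}(I-P_j)\big)U_j^{1/2}.$$
All these operators leave a common finite-dimensional subspace invariant and act as the identity on its orthogonal complement. Taking determinants on that subspace, we get
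$$0<U_n\le I,\qquad\det U_n\ge b^{-Mn}.$$
An eigenvalue of $Q_n$ below $4$ gives an eigenvalue of $U_n$ below $b^{n_0-n}$. Counted with multiplicity, there are therefore at most $Mn/(n-n_0)\le D$ such eigenvalues.

Next apply Lemma 4.4 followed by Lemma 4.2(1), $D$ times in all. In place of $a$, use the least power $a'$ of $4$ with $a'\ge4/\mu$. For $e$, take an eigenvector for the least eigenvalue of the current operator. This eigenvalue, which is at least $\mu$, is multiplied by $1+a'$, and the others are unchanged. We end with halving tasks for operators $Q\ge4I$.

*Step 2: the tolerances.* The first halving tasks have tolerance at least $\mu^2R/24$. Each of the next $n$ stages lowers the smallest tolerance by at most the factor $2^8a^2$. Each of the last $D$ stages lowers it by at most the factor $2^8a'^2\le2^{16}\mu^{-2}$. So all tolerances are at least $\mu^{c_1}R$ for a constant $c_1\ge4$, independently of $\Delta$.

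Set $\Delta=\mu^{c_1+2}R$. Then all tolerances are at least $2\nu$. This verifies (4.3) at every stage, and Lemma 4.1 gives $1$-procedures for the final tasks.

*Step 3: the cost.* Go back through the reductions using Lemma 3.1. Each of the last $D$ stages multiplies the parameter $T$ by $(KK_1h(a'))^2=O(L^2)$. Each of the $n$ earlier stages multiplies it by the left side of (5.1).

Since $A_0$ trivially reduces to itself in one step, Lemmas 4.1 and 3.1 give it a procedure with the same parameter as the first halving tasks. The reduction of $A_*$ then contributes the factor $KK_1m=O(L)$. As $b^n\le b(4b/\mu)^{1+\varepsilon}$, we obtain a $T$-procedure for $A_*$ with
$$T=O\big(\mu^{-(1/2+\varepsilon)(1+\varepsilon)}L^{2D+1}\big),\qquad\text{so that}\qquad T<C\mu^{-1/2-3\varepsilon}.$$
For a sufficiently large $c$, the assumption $\delta\le\mu^cR$ implies $T^2\delta\le\Delta$. This justifies every use of Lemma 3.1.

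*Step 4: the output.* Run this procedure again and again until $N$ evaluations have been made. Suppose that the completed runs return $m_+$ accurate and $m_-$ inaccurate pairs. Adding the balances gives
$$T<N-\lambda k\le(m_++1)T-m_-\theta T ,$$
so $m_+>m_-$.

By (2.2), every accurate pair $(x,g)\in A_*$ satisfies $\|x-u_\mu\|\le\mu R/6$. Output a returned point that is within $\mu R/3$ of more than half of the returned points, or $u$ if there is none. Under our hypotheses such a point exists, and it is within $\mu R/3$ of an accurate one. Its distance from $u_\mu$ is thus at most $\mu R/2$. $\square$

We now obtain the main estimate.

**Theorem 5.2.** *Let $0\le\alpha<1/2$ and $0<\varepsilon<1$. There are $C,c>0$, depending only on $\alpha$ and $\varepsilon$, with the following property. For given $u\in H$, $R>0$, $\delta\ge0$, and $N\in\mathbb N$, there is a method that makes $N$ evaluations of $J_\rho$ and returns a point $x$ with*
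$$f(J_\rho x)-\min f\le\frac{CR^2}\rho\Big(N^{-2+\varepsilon}+(\delta/R)^c\Big),$$
$$\|x-J_\rho x\|\le CR\Big(N^{-2+\varepsilon}+(\delta/R)^c\Big),$$
*whenever $d(u,Z)\le R$ and at most $\alpha N$ answers have an error larger than $\delta$.*

*Proof.* Choose $\lambda>2$ with $\lambda\alpha<1$, and $\varepsilon'>0$ with $(1/2+\varepsilon')(2-\varepsilon)=1$. Let $C',c'$ be the corresponding constants of Theorem 5.1, and put
$$\mu=\max\Big\{\Big(\frac{C'}{(1-\lambda\alpha)N}\Big)^{2-\varepsilon},\ (\delta/R)^{1/c'}\Big\}.$$
If $\mu\le1/2$, apply Theorem 5.1 and (2.3). Otherwise, the two estimates in (2.3) hold for $x=u$, by $\|Gu\|\le R$ and (2.1). $\square$

The next method requires no knowledge of $d(u,Z)$ or of the proportion of wrong answers.

**Theorem 5.3.** *Let $u\in H$, and let $\{\delta_n\}$ be a nonnegative sequence tending to $0$, not necessarily summable. There is a method, depending only on these data, which gives an approximation $\bar x_n$ after $n$ evaluations and has the following property. If*
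$$\limsup_{N\to\infty}\frac1N\,\#\{n\le N:\|y_n-J_\rho x_n\|>\delta_n\}<\frac12,$$
*then $\{\bar x_n\}$ converges strongly to the minimizer $p$ nearest to $u$. If, in addition, $\delta_n=0$ for all $n$, then*
$$f(J_\rho\bar x_n)-\min f=O(n^{-2+\varepsilon})\quad\text{for every }\varepsilon>0 .$$

*Proof.* Let $C_j,c_j$ be the constants of Theorem 5.1 for $\lambda=2+1/j$ and $\varepsilon=1/j$. Put
$$N_m=2^{m^2},\qquad L_m=N_m-N_{m-1},\qquad\bar\delta_m=\sup_{n>N_{m-1}}\delta_n,$$
$$\mu_{m,j}=\max\big\{(jC_j/L_m)^{2j/(j+2)},\ \bar\delta_m^{1/c_j}\big\}.$$
For each $j$, we have $\mu_{m,j}\to0$ as $m\to\infty$. Choose $j_m\to\infty$ so slowly that $\mu_m=\mu_{m,j_m}$ satisfies $j_m\mu_m\to0$, and that $j_mC_{j_m}\le m$ for large $m$.

Use the evaluations with $N_{m-1}<n\le N_m$ to run the method of Theorem 5.1 for $j=j_m$, with
$$N=L_m,\qquad R=j_m,\qquad\mu=\mu_m,\qquad\delta=\bar\delta_m .$$
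Its output is $\bar x_n$ for $N_m\le n<N_{m+1}$. For $n=1$, and for the finitely many $m$ with $\mu_m>1/2$, evaluate at $u$ and output $u$.

Since $L_m/N_m\to1$, there is $\alpha<1/2$ such that, for large $m$, the $m$th block contains at most $\alpha L_m$ wrong answers. For large $m$ we also have $j_m\ge d(u,Z)$ and
$$\Big(2+\frac1{j_m}\Big)\alpha L_m+C_{j_m}\mu_m^{-1/2-1/j_m}\le\Big(2\alpha+\frac{\alpha+1}{j_m}\Big)L_m\le L_m .$$
Therefore $\|\bar x_n-u_{\mu_m}\|\le j_m\mu_m\to0$, and Theorem 2.1 gives $\bar x_n\to p$.

If all $\delta_n$ vanish, then $j_m^2\mu_m\le N_m^{-2+o(1)}$. Since $N_{m+1}=N_m^{1+o(1)}$, the rate follows from (2.3). $\square$

**Remark 5.4.** The proof of Theorem 5.1 uses only that $F$ is convex, has a minimizer, and has a nonexpansive gradient. Since $F(x)-\min F\le\|Gx\|\|x-p\|$, the same rates hold, after rescaling, for minimizing a convex function with a known Lipschitz constant of its gradient from unreliable gradient values.

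## 6. Examining the sharpness of the estimates

In this section $\delta=0$. The second part of the next proposition is the classical argument of Nemirovsky and Yudin [14], written for resolvents.

**Proposition 6.1.** *Let $R>0$, and consider any method that returns a point $x$ after $N$ evaluations.*

1. *If $N\le2k$, there are a function $f$ with $d(u,Z)\le R$ and answers, at most $k$ of them wrong, for which $f(Jx)-\min f\ge R^2/(4\rho)$.*
2. *If $H$ is infinite-dimensional, there is a function $f$ with $d(u,Z)\le R$ for which $f(Jx)-\min f\ge R^2/(4\rho(N+2)^2)$, although all answers are exact.*

*Proof.* We may take $u=0$.

(1) For a unit vector $e$, let $f_\pm(y)=R\|y\mp Re\|/(2\rho)$. Answer the first $\lfloor N/2\rfloor$ queries according to $f_+$ and the others according to $f_-$. For either function, at most $k$ answers are wrong. One of the two minimizers is at distance at least $R$ from $x$, and the resolvent moves $x$ by at most $R/2$. This gives the estimate.

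(2) Put $n=N+1$ and $\kappa=R/(2(n+1)\sqrt n)$, and regard the output as a query $x_n$. On receiving $x_t$, choose a unit vector $e_t$ orthogonal to $x_1,\dots,x_t,e_1,\dots,e_{t-1}$. Put
$$\ell_t(y)=\kappa\langle e_t,y\rangle-t\kappa^2,$$
and answer with the minimizer $y_t$ of $\max_{i\le t}\ell_i+\frac12\|\cdot-x_t\|^2$. Finally, define
$$\rho f=\max\{\ell_1,\dots,\ell_n,-2(n+1)\kappa^2\}.$$
Since $x_t-y_t\in\kappa\operatorname{conv}\{e_1,\dots,e_t\}$, we have $\ell_t(y_t)\ge-(t+1)\kappa^2\ge\ell_j(y_t)$ for $j>t$. Thus $\rho f\ge\max_{i\le t}\ell_i$, with equality at $y_t$, and so $y_t=Jx_t$.

The minimum $-2(n+1)\kappa^2$ of $\rho f$ is attained at $-2(n+1)\kappa\sum_te_t$, which has norm $R$. Consequently,
$$\rho\,(f(Jx_n)-\min f)\ge(n+1)\kappa^2=\frac{R^2}{4n(n+1)} .\qquad\square$$

Answering alternately according to $f_+$ and $f_-$ also shows that density $1/2$ cannot be allowed in Theorem 5.3.

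For general firmly nonexpansive mappings, including resolvents of maximal monotone operators, the best order of the residual is $1/N$ even without errors [15]. For this class no loss in the exponent is needed. We add backtracking to the iteration and the estimate of Lieder [12] and Kim [9].

**Theorem 6.2.** *Let $N>2k$. There is a method, depending only on $u$, $N$, and $k$, with the following property. If $J:H\to H$ is firmly nonexpansive with a fixed point, and at most $k$ of its $N$ evaluations are inexact, then the output satisfies*
$$\|x-Jx\|\le\frac{d(u,\operatorname{Fix}J)}{N-2k+1}.$$

*Proof.* Take $u=0$, $G=I-J$, and $m=N-2k$. Call two pairs *compatible* if $\|g-g'\|^2\le\langle g-g',x-x'\rangle$.

Keep a list, initially empty. When its entries are $(x_0,g_0),\dots,(x_{i-1},g_{i-1})$, evaluate at
$$x_i=\begin{cases}0&(i=0),\\ \frac i{i+1}(x_{i-1}-2g_{i-1})&(1\le i\le m),\\ x_m&(i>m).\end{cases}$$
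If the new pair is incompatible with the last entry, throw both away. Otherwise append it.

Put $\Psi_i(x,g)=i\|g\|^2+\langle g,x\rangle$. For $1\le i\le m$ and every $g\in H$, expansion gives
$$\|g-g_{i-1}\|^2-\langle g-g_{i-1},x_i-x_{i-1}\rangle=\frac{\Psi_i(x_i,g)}i-\frac{\Psi_{i-1}(x_{i-1},g_{i-1})}{i+1}.$$
By induction, all entries with $i\le m$ satisfy $\Psi_i(x_i,g_i)\le0$. All entries with $i\ge m$ are equal.

Suppose that $l$ couples are thrown away. Each contains a wrong answer, so $l\le k$. The final list has $m+2(k-l)$ entries, at most $k-l$ of them wrong. We output the point $x_m$ determined by this list.

Some entry with index at least $m-1$ is right. Hence $(x_m,Gx_m)$ is compatible with entry $m-1$, and $\Psi_m(x_m,Gx_m)\le0$. For every fixed point $z$ of $J$,
$$\|Gx_m\|^2\le\langle Gx_m,x_m-z\rangle\le-m\|Gx_m\|^2+\|z\|\,\|Gx_m\| ,$$
which proves the assertion. $\square$

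In an infinite-dimensional Hilbert space, the supremum of the exponents that deterministic methods attain for the function value is thus $2$ for every proportion $\alpha<1/2$ of wrong answers. No convergence can be guaranteed for $\alpha\ge1/2$. The constants in Theorem 5.2 grow very quickly as $\varepsilon\downarrow0$, so the result concerns complexity and does not yet give a practical algorithm. It remains open whether that theorem holds with $\varepsilon=0$, or with $c=1$, when $\alpha>0$.
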